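# RotaSketch: Unbiased Inner-Product Estimation on Randomly Interleaved Streams, Near-Optimal for Long Streams of Any Skew

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sketches for the inner product (join size) of two streams gain accuracy by storing frequent keys separately. We ask how accurate any algorithm can be when both streams reach one processor in uniformly random order and their total length is known. Let $h_1\ge\dots\ge h_N$ be the frequencies in the merged stream, and let $A_k=\frac1k\big(\sum_{i>k}h_i^{3/2}\big)^2$.

We present RotaSketch, in which keys take turns using $\tilde O(k)$ bits of memory. It makes one pass, is exactly unbiased, and needs no knowledge of $h$. Its variance is $\tilde O(A_k+B_k)$, where $B_k$ is an explicit cost of discovering keys. Neither term involves the $k$ largest frequencies.

We also prove a lower bound for every $h$ with all $h_i\ge2$. Any one-pass algorithm with $k/\mathrm{polylog}$ bits has squared error $\tilde\Omega(A_k)$ on some division of $h$ between the streams, even if it is biased and is given $h$. For such $h$, the two bounds match up to polylogarithmic factors in memory and error whenever $\sum_{i>k}h_i\ge N^2/k$. They match at all stream lengths for Zipf data with exponent at most $1/2$ or at least $0.79$. Whether $B_k$ is necessary in the remaining cases is left open.

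## 1 INTRODUCTION

The inner product of two frequency vectors is the size of an equi-join and a basic measure of similarity between streams. Query optimizers and network monitors must estimate it with far less memory than one counter per key. The AGMS and Fast-AGMS sketches [2, 3] do so without bias, but frequent keys make their variance large.

The Skimmed sketch [4] and JoinSketch [1] therefore treat frequent keys separately. JoinSketch does this in one pass, using a frequent, a medium and an infrequent part. Its analysis gives a better variance bound than that of Fast-AGMS. It does not say how accurate the best algorithm is for a given skew, or where the boundaries between the parts should lie.

We study these questions for randomly ordered data. The synthetic benchmarks of [1] are randomly ordered, and this is the order on which JoinSketch did worst among those tested. Yet random order offers an opportunity. Every stretch of the stream is a sample of the whole, so a key can be counted for a while and then hand its counter to another key. This requires the two streams to be processed together, which we assume throughout.

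The question then becomes how long each key should hold a counter. We show that the time should be proportional to the $3/2$ power of its frequency, until it reaches the whole stream. The resulting error is governed by the $3/2$-norm of the tail of the frequencies. Under the conditions below, no use of memory does substantially better.

**Key Contributions.** All results concern one pass over a uniformly interleaved stream of known length.

- **An algorithm.** RotaSketch is exactly unbiased, never exceeds $\tilde O(k)$ bits, and chooses its own thresholds. Its variance is $\tilde O(A_k+B_k)$ on every input (Theorems 1 and 5).
- **A lower bound for each frequency vector.** If every key occurs at least twice, squared error $\tilde\Omega(A_k)$ is unavoidable with $k/\mathrm{polylog}$ bits. The worst case is taken only over the division of the given frequencies between the two streams (Theorem 8).
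- **Matching bounds.** Under that assumption, RotaSketch is optimal up to polylogarithmic factors in memory and error for long streams of any skew. For Zipf exponents $\alpha\le1/2$ and $\alpha\ge0.79$ this holds at all lengths (Corollaries 10 and 11). The range includes the exponent $0.8$ used in [1].
- **Multi-way joins.** Suppose that a fixed number $q$ of streams are joined on one key, every key occurs at least $q$ times, and the merged frequencies are given. Then we obtain matching bounds at all lengths, with $3/2$ replaced by $q-1/2$ (Theorem 9).

The results are theoretical. We have not optimized logarithmic factors or update time.

## 2 BACKGROUND

### 2.1 Problem Definition

An *item* consists of a key from $[U]$ and a side, $F$ or $G$. Key $i$ has $f_i$ items on side $F$ and $g_i$ on side $G$. We want to estimate
$$J=\sum_i f_ig_i .$$
Put $h=f+g$ and $S=\sum_i h_i$. In the analysis, the $N$ keys that occur are numbered so that $h_1\ge\dots\ge h_N\ge1$. RotaSketch does not know this numbering.

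The vectors $f$ and $g$ are arbitrary. The $S$ items arrive in uniformly random order, and the algorithm knows $S$ and $U$. In lower bounds, an *algorithm with $M$ bits* has at most $2^M$ states between items, where $M\ge1$. Its transitions and output may depend freely on the position in the stream and on a random string.

Let $L=\lceil C_0\ln(2SU)\rceil$ for a large constant $C_0$. A tilde hides powers of $L$. "With high probability" means with failure probability at most $(2SU)^{-c}$, where $c$ can be made any constant by increasing $C_0$.

For an integer $k\ge1$, define
$$A_k=\frac1k\Big(\sum_{i>k}h_i^{3/2}\Big)^2,\qquad \tau^2=\frac1k\sum_{i>k}h_i,\qquad B_k=\tau^2\sum_{i>k}\min(h_i,\tau)^2. \tag{1}$$
Write $h_{>k}$ for $h$ without its $k$ largest entries. By Cauchy–Schwarz,
$$A_k+B_k\le\frac2k\,\|h_{>k}\|_1\|h_{>k}\|_2^2. \tag{2}$$

### 2.2 Existing Error Bounds

Table 1 compares squared errors with about $k$ counters when $f=g=h/2$, ignoring logarithmic factors. The first two rows hold in any order. The last two use random order. In the Zipf column $h_1\ge N^{0.8}$, so the last row is polynomially smaller than each of the others.

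**Table 1: Bounds on the squared error.**

| Method | General bound | Zipf, $\alpha=0.8$ |
|---|---|---|
| Fast-AGMS [3] | $\lVert h\rVert_2^4/k$ | $h_1^4k^{-1}$ |
| JoinSketch [1], given perfect separation | $\lVert h\rVert_2^2\lVert h_{>k}\rVert_2^2/k$ | $h_1^4k^{-1.6}$ |
| Block collisions [5], for the self-join | $S\lVert h\rVert_2^2/k$ | $h_1^3N^{0.2}k^{-1}$ |
| RotaSketch | $A_k+B_k$ | $h_1^3k^{-1.4}$ |

## 3 ROTASKETCH

### 3.1 Rationale of RotaSketch

Think of each item as arriving at an independent uniform time in $[0,1)$. Let $f_i(W)$, $g_i(W)$ and $h_i(W)$ count the items of key $i$ in an interval $W$. For a fixed *window* $W$, the estimator
$$\frac{f_i(W)\,g_i(W)}{|W|^2} \tag{3}$$
is a product of independent unbiased estimators of $f_i$ and $g_i$. Their variances are at most $f_i/|W|$ and $g_i/|W|$. So (3) is unbiased for $f_ig_i$, and its variance is at most
$$f_ig_i\Big(\frac{h_i}{|W|}+\frac1{|W|^2}\Big). \tag{4}$$

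With $k$ counters, the window lengths can sum to $k$. Minimizing $\sum_i h_i^3/|W_i|$ under this constraint gives $|W_i|\propto h_i^{3/2}$, an instance of Neyman allocation [10]. A key whose window is the whole stream contributes no error.

The frequencies are unknown, however. We must learn them without storing all keys, and without introducing bias. We must also recognize very frequent keys almost immediately, since missing even a few of their items is costly.

### 3.2 Data Structure and Operations

One *copy* of the sketch has two parameters: a power of two $m\ge1$, and $\Lambda=8^D$ with integer $D\ge0$. Put $T=\Lambda^{2/3}$. We only use $m^2\le8S$ and $\Lambda\le16S^{3/2}$.

**Clock.** Divide $[0,1)$ into $R$ equal ticks, where $R$ is the least power of two that is at least $64S^{3/2}$. Every interval below is a union of ticks. For $j=0,\dots,R-1$, tick $j$ receives the next $\mathrm{Bin}(s,1/(R-j))$ items, where $s$ is the number still unread. Because the order is uniformly random, the items receive independent uniform ticks. The clock uses $O(L)$ bits.

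**Probes.** To *probe* a key in a time slot is to count its items there, by side. Independent hash functions, each $L$-wise independent, assign slots to keys. A table entry is created only when an item arrives that must be counted.

**Frequent part.** Stages $j=0,\dots,D$ run consecutively from time $0$. Stage $j$ has $2^j$ slots of length $\ell_j=2^j/(4\Lambda)$. It ends by time $4^j/(3\Lambda)\le1/3$.

In each stage, every key not yet promoted is probed in one hashed slot. If its count is below $L$, its entry is deleted. Otherwise it is *promoted* and keeps an entry until the end.

- A key promoted in stage $0$ has been counted from time $0$, and counting continues.
- A key promoted later receives the window from the end of that slot to time $1$.

**Medium part.** Divide $[1/2,3/4)$ into $m$ slots of length $\ell=1/(4m)$. Every unpromoted key is probed in one hashed slot. If its count $c$ is at least $L$, the key is *medium*. Its window starts at the end of the slot. The window length is the least power of two, allowing negative exponents, that is at least
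$$\max\Big\{\ell,\ \tfrac14\min\big(1,(c/(\ell T))^{3/2}\big)\Big\}.$$
This length is at most $1/4$.

**Infrequent part.** If $c<L$, the key is *infrequent* and its probe entry is deleted. Its window is the interval of length $\ell$ immediately after its slot. The hash value determines this window, so nothing needs to be stored in advance. In particular, the rule covers keys with $c=0$.

### 3.3 Inner-product Estimation

Each key contributes a number $Z_i$, and the copy returns $\sum_iZ_i$. For a key with a window, $Z_i$ is given by (3). When a medium or infrequent window closes, its contribution is added to one integer accumulator and its entry is freed.

For a key promoted in stage $0$, call an $F$-item and a $G$-item of that key a *pair*. Then $Z_i$ is the number of pairs for which at least $L$ *other* items of the key lie in $[0,\ell_0)$. This is computable from the key's counts inside and outside that slot. It equals $f_ig_i$ if the probe count is at least $L+2$.

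### 3.4 Choosing Parameters and Capping Memory

The complete algorithm takes $k$ as input and runs the following components in parallel.

**Exact table.** A table for $2000k$ keys returns $J$ exactly if $N\le2000k$. The other components are used only if this table fills beyond its capacity.

**Copies.** We run one copy for each of the $O(L^2)$ parameter pairs. Each has room for $C_1(k+L)$ entries, where $C_1$ is a large constant.

**Selector.** For $p\in\{1,3/2\}$, sample keys pairwise independently with a fixed probability in $[\frac1{40k},\frac1{20k}]$. Estimate the sum of $h_i^p$ over the sample with Indyk's sketch [11]. For fixed $p\in(0,2]$, this linear sketch uses $L^{O(1)}$ bits and is accurate within a factor $2$ with probability at least $0.95$.

Let $\lambda_p$ be the median of $L$ independent trials. Select the copy with the least $m^2\ge\lambda_1$ and the least $\Lambda\ge\lambda_{3/2}$, clipped to the allowed range. By linearity, the selection does not depend on the arrival order.

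**Overflow rule.** Choose an independent uniform key $i^*\in[U]$. Each copy also computes $Z_{i^*}$ in a reserved entry outside its table. If the selected copy overflows, return $U\cdot Z_{i^*}$. Otherwise return its estimate.

The total memory is always $kL^{O(1)}$ bits, including hash functions. All outputs are bounded by a fixed polynomial in $SU$. Hence the failure of a high-probability event adds only $O(1/S)$ to the mean squared error.

### 3.5 Extension to Multi-Way Joins

Suppose that $q\ge2$ streams are randomly interleaved and joined on one key, so that $J=\sum_i\prod_{r=1}^qf_i^{(r)}$. Let $h$ be their merged frequency vector. For this extension we assume free access to $h$, so no probes are needed.

If $N\le k$, count exactly. Otherwise put $p=q-1/2$ and $\Lambda=\frac1k\sum_{i>k}h_i^p$. Round $\min(1,h_i^p/\Lambda)$ up to a power of two $u_i$, and let $w_i=\max(u_i,2^{-\lfloor\log_2h_i\rfloor})$.

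Hash key $i$ to one of $1/u_i$ values. The first $1/w_i$ values name the consecutive windows of length $w_i$, and the other values mean that the key is skipped. A key with window $W$ contributes
$$Z_i=\frac{w_i}{u_i}\prod_{r=1}^q\frac{f_i^{(r)}(W)}{w_i}.$$
The memory cap and overflow rule are as above.

## 4 THEORETICAL ANALYSIS

### 4.1 Unbiasedness of RotaSketch

**Theorem 1.** *For every $f$ and $g$, the output of RotaSketch has expectation $J$.*

*Proof.* First consider one copy with unlimited room, and fix its hash functions. Fix a key $i$ and one of its pairs $(x,y)$. Apply the rules of Section 3.2 to the other $h_i-2$ items of the key. Let $W_{xy}$ be the resulting window, with $W_{xy}=[0,1)$ if these items cause promotion in stage $0$. We claim that
$$Z_i=\sum_{(x,y)}\frac{\mathbf 1[x,y\in W_{xy}]}{|W_{xy}|^2}. \tag{5}$$

Suppose that the key is actually promoted in stage $0$. A pair with at least $L$ other items in the first slot contributes $1$ to both sides. Any other pair has a member in the first slot, while $W_{xy}$ starts after that slot. It contributes $0$ to both sides.

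Otherwise, let $W$ be the actual window. A window is determined by the items that precede it. If $x$ and $y$ both lie in $W$, or both lie in $W_{xy}$, then deleting them changes no decision, and $W=W_{xy}$. This proves (5).

The times of $x$ and $y$ are independent of $W_{xy}$, so each term of (5) has mean $1$. Thus $\mathbb EZ_i=f_ig_i$.

Averaging $UZ_{i^*}$ over $i^*$ gives $\sum_iZ_i$, and overflow does not depend on $i^*$. So the overflow rule preserves the mean. Finally, the choice of component depends only on $h$ and on independent coins. ∎

### 4.2 Variance of RotaSketch

For one copy, write
$$u_i=\min(1,h_i^{3/2}/\Lambda),\qquad v_i=\min(1,h_i/m^2).$$
Let $\mathcal E$ be the event that, for every key $i$, every interval of ticks $I$ and every $\nu\in\{f,g,h\}$,
$$\big|\nu_i(I)-\nu_i|I|\big|\le\tfrac18\big(\sqrt{Lh_i|I|}+L\big). \tag{6}$$
Bernstein's inequality and a union bound show that $\mathcal E$ holds with high probability. The right side of (6) is at most $\frac14\max(L,h_i|I|)$. So on $\mathcal E$, a probe count $c=h_i(I)$ satisfies:

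- **(a)** if $c\ge L$, then $h_i|I|\ge L/2$ and $h_i|I|/2\le c\le2h_i|I|$;
- **(b)** if $c\le L+1$, then $h_i|I|\le2L$.

**Lemma 2.** *With unlimited room and any fixed hash functions, a copy has variance*
$$O\Big(L^4\Lambda^2\sum_iu_i+Lm^2\sum_{i:\,h_i\le8Lm}f_ig_i+\frac1S\Big).$$

*Proof.* The $Z_i$ are independent and unbiased, so their mean squared errors add. We bound each on $\mathcal E$.

*Frequent keys.* By (a), a promoted key has $h_i\ge L/(2\ell_D)=2LT$, so $u_i=1$.

A key promoted in stage $0$ has no error unless $c\le L+1$. In that case (b) gives $h_i\le8L\Lambda$, and the error is at most $ch_i=O(L^2\Lambda)$.

A key promoted in stage $j\ge1$ failed the preceding probe. By (b), $h_i\le16L\Lambda/2^j$. Its window is $W=[t,1)$ with $t\le4^j/(3\Lambda)$, so $h_i^3t=O(L^3\Lambda^2)$. Moreover,
$$\Big|\frac{f_i(W)}{1-t}-f_i\Big|=\frac{\big|f_i([0,t))-f_it\big|}{1-t}\le\sqrt{Lh_it}+L,$$
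and likewise for $g$. Both rescaled counts are $O(h_i)$. The error is therefore $O\big(h_i(\sqrt{Lh_it}+L)\big)=O(L^2\Lambda)$.

In both cases the squared error is $O(L^4\Lambda^2u_i)$.

*Medium keys.* The key failed the probe of stage $D$, so $h_i\le8LT$ by (b). Hence $h_i^{3/2}\le(8L)^{3/2}\Lambda u_i$. By (a), its window has $|W|\ge u_i/12$ and $h_i|W|\ge L/2$. By (6), each rescaled count has error $O(\sqrt{Lh_i/|W|})$, which is $O(h_i)$. The squared error of their product is
$$O(Lh_i^3/u_i)=O(L^4\Lambda^2u_i).$$

*Infrequent keys.* By (b), $h_i\le8Lm$. The contribution equals (3) on a fixed window of length $1/(4m)$. By (4), this case adds $O(Lm^2f_ig_i)$ to the mean squared error. ∎

### 4.3 Memory and Parameter Selection

**Lemma 3.** *With high probability, a copy never needs more than $O\big(\sum_i(u_i+v_i)+L\big)$ entries.*

*Proof.* Fix a tick. On $\mathcal E$, key $i$ can have an entry only for one of four reasons.

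1. It is promoted. This requires $u_i=1$.
2. In stage $j$, it is hashed to the current slot and has an item there. This has probability at most $2^{-j}\min(1,h_i\ell_j)\le u_i$.
3. Its medium-part slot or its infrequent window is current and contains one of its items. This has probability at most $\frac2m\min(1,h_i\ell)\le2v_i$.
4. Its medium window is open. By (a), this requires $h_i\ge m$, so $1/m\le v_i$, and the window has length at most $2\ell+2u_i$. The key must therefore be hashed to one of at most $3+8mu_i$ specific slots. This has probability at most $3v_i+8u_i$.

These necessary conditions depend only on the key's own times and hash values, so they are $L$-wise independent across keys. Let $X$ count the keys that satisfy one of them. Then $\mu=\mathbb EX=O(\sum_i(u_i+v_i))$. For $t=\lceil2\mu\rceil+L$,
$$\Pr[X\ge t]\le\frac{\mathbb E\binom XL}{\binom tL}\le\Big(\frac\mu{t-L}\Big)^L\le2^{-L}.$$
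A union bound over the ticks finishes the proof. ∎

**Lemma 4.** *Suppose $N>2000k$, and put $\Lambda_p=\frac1k\sum_{i>k}h_i^p$. With high probability, for both $p\in\{1,3/2\}$,*
$$\lambda_p\le2\Lambda_p\qquad\text{and}\qquad\sum_i\min(1,h_i^p/\lambda_p)\le4000k.$$

*Proof.* Let $X$ be the sum of $h_i^p$ over one sample. With probability at least $0.95$, none of the top $k$ keys is sampled. By Markov's inequality, the other keys contribute at most $\Lambda_p$ with probability at least $0.95$.

Choose $\lambda^*$ with $\sum_i\min(1,h_i^p/\lambda^*)=2000k$. The sampled part of this sum has mean at least $50$ and variance at most its mean. By Chebyshev's inequality it is at least $1$ with probability at least $0.97$, and then $X\ge\lambda^*$.

One trial thus returns a value in $[\lambda^*/2,2\Lambda_p]$ with probability at least $0.82$. The median does so with high probability. ∎

**Theorem 5.** *RotaSketch uses $kL^{O(1)}$ bits. On every input in uniformly random order, it is unbiased and has variance $O\big(L^4(A_k+B_k)\big)$.*

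*Proof.* We may assume $N>2000k$, so $\Lambda_{3/2}\ge\Lambda_1=\tau^2\ge1$. By Lemma 4, with high probability the selected copy has
$$m^2\le8\tau^2,\qquad\Lambda\le16\Lambda_{3/2},\qquad\sum_i(u_i+v_i)\le8000k.$$
By Lemma 3, with high probability it does not overflow.

The first term in Lemma 2 is $O(L^4k\Lambda_{3/2}^2)=O(L^4A_k)$. The second is
$$O\Big(L^3\tau^2\sum_i\min(h_i,\tau)^2\Big)=O\big(L^3(k\tau^4+B_k)\big).$$
Since $1\le k\tau^4\le A_k$, the claim follows. ∎

### 4.4 A Lower Bound for All One-Pass Algorithms

We use two standard consequences of sub-Gaussian concentration, with proofs for completeness.

**Lemma 6.**

1. *Suppose that a random vector $X$ satisfies $\mathbb Ee^{\langle u,X\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. Let $Y$ be a function of $X$ with at most $2^M$ values, and let $V=\mathbb E[X\mid Y]$. Then $\mathbb E\|V\|^2\le2\sigma^2M$ and $\mathbb E\,VV^{\mathsf T}\preceq\sigma^2I$.*
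2. *Let $z$ be a uniform sign vector. Suppose that at most $2^M$ matrices $C_y$ satisfy $0\preceq C_y\preceq\sigma^2I$ and $\operatorname{tr}C_y\le2\sigma^2M$. Then $\mathbb E\max_yz^{\mathsf T}C_yz\le8\sigma^2M$.*

*Proof.* Scale so that $\sigma=1$. Jensen's inequality gives $\Pr[Y=y]\,e^{\langle u,V(y)\rangle}\le e^{\|u\|^2/2}$. Taking $u=V(y)$ yields $\|V(y)\|^2\le2\ln(1/\Pr[Y=y])$, whose average is at most $2M$. Also $\mathbb EVV^{\mathsf T}\preceq\mathbb EXX^{\mathsf T}\preceq I$.

For part 2, let $\gamma$ be a standard Gaussian vector. Then
$$\mathbb Ee^{z^{\mathsf T}C_yz/4}=\mathbb Ee^{\langle\gamma,C_y^{1/2}z\rangle/\sqrt2}\le\mathbb Ee^{\gamma^{\mathsf T}C_y\gamma/4}=\det(I-C_y/2)^{-1/2}\le e^{\operatorname{tr}C_y/2}\le e^M.$$
The expected maximum is therefore at most $4\ln(2^Me^M)\le8M$. ∎

**The hard distribution.** Let $a\ge2$ be a power of two, and choose $n$ *hard* keys with $a\le h_i<2a$. Put all items of the other keys on side $F$. Their placement is independent of the relative order of the hard items, so we treat it as part of the algorithm's random string.

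What remains is a stream of $S'\in[an,2an)$ items. Its key sequence $i(1),\dots,i(S')$ is a uniformly random arrangement. Give each hard key an independent uniform sign $z_i$. Independently mark each position $s$ as *tied* with probability $\theta$, and as *free* otherwise. A tied position has label $x_s=z_{i(s)}$. A free position has an independent uniform label $x_s\in\{\pm1\}$.

The label specifies the side. The algorithm sees keys and labels, but not marks. We always have $f+g=h$, and conditional on $(f,g)$ the order is uniformly random.

**Lemma 7.** *If an algorithm with $M$ bits outputs $\phi\in\{0,1\}$, then for $0\le\theta\le1/L$,*
$$\Big|\frac{d}{d\theta}\mathbb E_\theta\,\phi\Big|=O(\sqrt{aML}).$$

*Proof.* Fix the algorithm's random string. Split the positions into at most $2a$ consecutive blocks of length at most $n$. The *cell* $Q_{b,i}$ is the set of positions of key $i$ in block $b$.

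A cell has at least $L$ positions with probability at most $\binom{h_i}L(n/S')^L\le2^L/L!$. Call a key sequence *bad* if it has such a cell. Bad sequences have probability at most $1/S$, independently of $\theta$. The derivative conditional on any key sequence is at most $S$ in absolute value. So bad sequences contribute at most $1$, and we set all weights below to zero on them.

*Step 1: expanding the derivative.* Given the keys and $z$, the labels have density $\prod_s(1+\theta z_{i(s)}x_s)$ with respect to the uniform law. The factor belonging to a cell $Q=Q_{b,i}$ has derivative
$$z_i\sum_{s\in Q}x_s+\theta\sum_{\substack{s,t\in Q\\s\ne t}}x_sx_t\prod_{\substack{u\in Q\\u>t,\ u\ne s}}(1+\theta z_ix_u). \tag{7}$$
This follows from the product rule, $z_i^2=1$, and the identity $\prod_t(1+y_t)=1+\sum_ty_t\prod_{u>t}(1+y_u)$.

For a set $P$ of positions, define
$$e(P)=(1-\theta)^{-|P|}\,\mathbf 1[\text{every position of }P\text{ is free}].$$
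Inside an expectation, multiplying a function of the labels by $e(P)$ removes the factors of $P$ from the density. If $|P|\le L$, then $e(P)\le4$. Apply this to the first term of (7) with $P=Q$, and to the others with $P=\{s\}\cup\{u\in Q:u\le t\}$. We obtain
$$\frac d{d\theta}\mathbb E\phi=\sum_b\mathbb E\big[\phi\,\langle z,X_b\rangle\big]+\mathbb E\Big[\phi\sum_{s<t}w_{st}x_sx_t\Big]+O(1), \tag{8}$$
where $X_{b,i}=e(Q_{b,i})\sum_{s\in Q_{b,i}}x_s$. The weight $w_{st}$ depends only on keys and marks. It vanishes unless $s$ and $t$ are free and in the same cell, and $|w_{st}|\le8/L$.

Let $\mathcal G$ consist of the keys, the marks and $z$. Given $\mathcal G$, the free labels are independent fair signs.

*Step 2: the linear terms.* Let $Y^-$ and $Y^+$ be the states before and after block $b$. Given $\mathcal G$, reveal the labels in order, and let $\delta_b$ be the increment of the Doob martingale of $\phi$ over this block. It is a function of $(\mathcal G,Y^-,Y^+)$, and $\sum_b\mathbb E\delta_b^2\le1$.

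Given $\mathcal G$, the vector $X_b$ is centered and depends only on the free labels in block $b$. Therefore
$$\mathbb E[\phi\langle z,X_b\rangle]=\mathbb E[\delta_b\langle z,V_b\rangle],\qquad V_b=\mathbb E[X_b\mid\mathcal G,Y^-,Y^+].$$

Let $K$ be the set of keys with no tied position in the block. The vector $X_b$ is supported on $K$. Fix the keys, the marks and the signs $z_i$ for $i\notin K$. For each starting state $y$, this fixes the map from the block's free labels to $Y^+$. **This map does not depend on $z_K$.** The free labels of the block are also independent of $(z_K,Y^-)$.

Let $C_y$ be the second moment matrix of $\mathbb E[X_b\mid Y^+]$ when the block starts in state $y$. It does not depend on $z_K$. The coordinates of $X_b$ are independent sums of at most $L$ signs, with weights at most $4$. So Lemma 6(1) applies with $\sigma^2=16L$.

The state $Y^-$ may depend on $z_K$, but it only selects one of these matrices. Since $z_K$ is still uniform, Lemma 6(2) gives
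$$\mathbb E\langle z,V_b\rangle^2=\mathbb E\,z_K^{\mathsf T}C_{Y^-}z_K\le\mathbb E\max_yz_K^{\mathsf T}C_yz_K\le128LM.$$
By Cauchy–Schwarz over the blocks, the first sum in (8) is $O(\sqrt{aML})$.

*Step 3: the pair terms.* Now let $Y_{t-1}$ be the state before position $t$, and let $\eta_t$ be the Doob increment at that position. It is a function of $(\mathcal G,Y_{t-1},x_t)$, and $\sum_t\mathbb E\eta_t^2\le1$.

For $s<t$, put $r_{st}=\mathbb E[x_s\mid\mathcal G,Y_{t-1}]$ if $s$ is free, and $r_{st}=0$ otherwise. If $s$ and $t$ are both free, then
$$\mathbb E[\phi x_sx_t\mid\mathcal G]=\mathbb E[\eta_tx_tr_{st}\mid\mathcal G].$$
By Cauchy–Schwarz, the square of the second term in (8) is at most
$$\sum_t\mathbb E\Big(\sum_{s<t}w_{st}r_{st}\Big)^2\le\frac{64}L\sum_t\mathbb E\sum_{s<t:\ i(s)=i(t)}r_{st}^2. \tag{9}$$

Lemma 6(1) gives $\mathbb E\sum_{s<t}r_{st}^2\le2M$. The numbers $r_{st}$ depend only on $z$ and on the keys, marks and labels before $t$. Given these, any particular key comes next with probability at most $2a/(S'-t+1)$. So (9) is at most
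$$\frac{64}L\sum_{t=1}^{S'}\frac{4aM}{S'-t+1}=O(aM).$$
Together with (8) and Step 2, this proves the lemma. ∎

**Theorem 8.** *There is a constant $C$ with the following property. Let $h$ be any frequency vector with $h_N\ge2$, and let $k\ge CML^5$. For every one-pass algorithm with $M$ bits, even one that is given $h$, there is a division $h=f+g$ on which, in uniformly random order,*
$$\Pr\big[(\hat J-J)^2\ge A_k/L\big]\ge\tfrac13.$$

*Proof.* We may assume $N>k$. Group the keys into at most $L$ classes $a\le h_i<2a$, for $a=2,4,8,\dots$. Call a class *large* if it has at least $k/L$ keys. As hard keys, take the large class that maximizes $\Gamma=na^{3/2}$, where $n$ is its size.

Some class contains at least $k/L$ of the top $k$ keys, so $\Gamma\ge(k/L)(h_k/2)^{3/2}$. Hence every class, large or not, contributes at most $3\Gamma$ to $\sum_{i>k}h_i^{3/2}$. This gives
$$\Gamma^2\ge kA_k/(9L^2). \tag{10}$$

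Two items of a hard key have different labels with probability $(1-\theta^2)/2$, whatever $z$ is. So, summing over the hard keys,
$$\mathbb E_\theta J=\frac{1-\theta^2}4\sum_ih_i(h_i-1).$$
Changing one label changes $J$ by at most $2a$. The Efron–Stein inequality, applied given $z$, yields $\operatorname{Var}_\theta J\le8na^3$.

Take $\theta_0=1/(2L)$ and $\theta_1=\theta_0+c/(L\sqrt{aM})$ for a small constant $c$. By Lemma 7, no algorithm with $M$ bits has acceptance probabilities at $\theta_0$ and $\theta_1$ that differ by more than $0.3$. The two means of $J$ differ by
$$\Delta\ge\frac{na^2}8(\theta_1^2-\theta_0^2)\ge\frac{c\,\Gamma}{8L^2\sqrt M}.$$
Since $n\ge CML^4$, a large $C$ makes $\Delta^2/(na^3)$ as large as we wish. By Chebyshev's inequality, $J$ is then within $\Delta/4$ of its mean with probability at least $0.99$ under both parameters.

Suppose that $|\hat J-J|<\Delta/4$ held with probability above $2/3$ on every division. Comparing $\hat J$ with the midpoint of the two means would give acceptance probabilities that differ by at least $2(2/3-0.01)-1>0.3$. This is a contradiction.

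Finally, (10) and $k\ge CML^5$ give $(\Delta/4)^2\ge A_k/L$ for large $C$. ∎

### 4.5 Analysis of Multi-Way Joins

**Theorem 9.** *Fix $q\ge2$, and let $A_k^{(q)}=\frac1k\big(\sum_{i>k}h_i^{q-1/2}\big)^2$. Given $h$, the algorithm of Section 3.5 is unbiased, uses $\tilde O(k)$ bits, and has variance $O(A_k^{(q)})$. If $h_N\ge q$, Theorem 8 holds for divisions among $q$ streams, with $A_k^{(q)}$ in place of $A_k$. The constants depend on $q$.*

*Proof.* The $q$ counts in a fixed window are independent, so $Z_i$ is unbiased. It is exact when $u_i=1$. Otherwise, using $h_iw_i\ge1$,
$$\operatorname{Var}Z_i\le\Big(\frac{w_i}{u_i}-1\Big)h_i^{2q}+O\Big(\frac{h_i^{2q-1}}{u_i}\Big).$$
Either $w_i=u_i$ or $w_i\le2/h_i$, so this is $O(h_i^{2q-1}/u_i)=O(\Lambda^2u_i)$. The $Z_i$ are pairwise independent and $\sum_iu_i\le4k$, which gives the variance bound. At any time, key $i$ has an open window with probability $u_i$. The moment bound in Lemma 3 therefore controls overflow.

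For the lower bound, give each of the streams $3,\dots,q$ exactly $\lfloor h_i/q\rfloor$ items of key $i$. Their placement becomes part of the random string. There remain $h_i'\ge2$ items, with $h_i'=\Theta(h_i)$.

Repeat the proof of Theorem 8 for $h'$, now maximizing $\Gamma=na^{q-1/2}$. Each term of $J$ gains the fixed factor $\lfloor h_i/q\rfloor^{q-2}=\Theta(a^{q-2})$. This multiplies the bounds on both $\Delta$ and the standard deviation of $J$ by $\Theta(a^{q-2})$. The rest is unchanged. ∎

For $q=2$, Theorem 9 shows that $A_k$ is the answer at every stream length once $h$ is known. The term $B_k$ arises only because RotaSketch must learn the frequencies.

## 5 APPLICATIONS

### 5.1 Applications to Long Streams

Independent draws from any fixed distribution over keys and sides are in uniformly random order, conditional on their counts. For such data, the tail mass grows with the stream while the number of keys stays bounded.

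**Corollary 10.** *If $\sum_{i>k}h_i\ge N^2/k$, then $B_k\le A_k$. If also $h_N\ge2$, RotaSketch is optimal in the worst case over divisions of $h$, up to powers of $L$ in memory and error. For every $h$, we have $B_k\le\sqrt\tau\,A_k$.*

*Proof.* Hölder's inequality gives $A_k\ge k^2\tau^6/N$, and clearly $B_k\le N\tau^4$. The hypothesis says that $k^2\tau^2\ge N^2$, so $B_k\le A_k$. Optimality follows from Theorems 5 and 8.

The last claim follows from $\min(h_i,\tau)^2\le\sqrt\tau\,h_i^{3/2}$ and $\tau^2\le\frac1k\sum_{i>k}h_i^{3/2}$. ∎

### 5.2 Applications to Zipf Data

**Corollary 11.** *Let $h_i=\lceil\mu(N/i)^\alpha\rceil$ with $\mu\ge2$. Fix $\alpha$ with $0\le\alpha\le1/2$ or $\alpha\ge(3+\sqrt3)/6\approx0.789$. Let $L^c\le M\le N/L^c$ for a large constant $c$. The least mean squared error attainable with $M$ bits, in the worst case over key names and divisions of $h$, is*
$$\tilde\Theta\big(M\mu^3(N/M)^{\max(2,\,3\alpha)}\big).$$
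*RotaSketch attains it without bias.*

*Proof.* Let $k\le N/2$ and $\rho=N/k$. Summing the power law gives $A_k=\tilde\Theta(k\mu^3\rho^{\max(2,3\alpha)})$. For $\alpha\le1/2$ and for $\alpha\ge1$, the right side of (2) has this same order.

For $1/2<\alpha<1$, we have $\tau^2=\Theta(\mu\rho)$ and $\min(h_i,\tau)^2\le\tau^{2-1/\alpha}h_i^{1/\alpha}$. Hence
$$B_k=\tilde O\big(\tau^{4-1/\alpha}\mu^{1/\alpha}N\big)=\tilde O\big(k\mu^3\rho^{3-1/(2\alpha)}\big).$$
The exponent of $\rho$ is at most $3\alpha$ when $\alpha\ge(3+\sqrt3)/6$.

Changing $k$ by a power of $L$ changes $A_k$ by at most a power of $L$. Theorems 5 and 8 now give the result. ∎

### 5.3 Applications in Databases

Suppose that two tables are stored in independent random orders. Scan them together, choosing the next table with probability proportional to its number of unread rows. The merged order is uniformly random, so Theorem 5 applies.

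The joint scan matters. Consider an algorithm with $M$ bits that reads all of $F$ before $G$. This includes any method that summarizes the tables separately. Let $n=C(M+L)\le N$ for a large constant $C$. Take $f=h_nx$ with $x\in\{0,1\}^n$, and let $G$ consist of $h_1-h_n>0$ copies of one key $j\in[n]$. The sorted merged frequencies are at most $h$, and $J=x_jh_n(h_1-h_n)$.

Recovering $x_j$ with probability $2/3$ requires $\Omega(n)$ bits of one-way communication [13]. The algorithm therefore has error at least $h_n(h_1-h_n)/2$ with constant probability on some such input, even if each table is shuffled.

Scaling all frequencies by $s$ multiplies this error by $s^2$. By (2), the error of RotaSketch grows only as $\tilde O(s^{3/2})$.

## 6 RELATED WORK

### 6.1 Inner-product Estimation

Our three-part design and the question about arrival order come from JoinSketch [1], which builds on [2, 3, 4]. Other work sharpens the analysis of medians of sketches [7], uses coordinated weighted samples [6], or adapts counters and sketch size to the data [8]. These methods summarize each stream separately and need no random order. They apply more widely than ours, but are subject to the limit in Section 5.3.

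### 6.2 Random-Order Algorithms

The closest algorithm is that of Braverman, Viola, Woodruff and Yang [5], which estimates a self-join from collisions within consecutive blocks. It already has the $s^{3/2}$ scaling, but its bound depends on the whole frequency vector. Our improvement is the dependence on the $3/2$-norm of the tail.

Demaine, López-Ortiz and Munro [9] reuse counters over time to find frequent keys in stochastic streams. Ripple joins [14] scan shuffled tables together. Our selector adapts the subsampling method for estimating tail norms of Nakos and Song [12].

### 6.3 Lower Bounds under Memory Constraints

Tradeoffs between memory and the number of independent samples have been studied for collision probability [15], uniformity testing [16] and detecting one frequent key [17]. For entropy, see the algorithm and conjecture in [18] and the recent preprint [19] on optimal sample complexity.

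Lemma 7 is in the spirit of these results, and we do not claim that its tradeoff is new for independent samples from a nearly flat distribution. Our version fixes every merged frequency exactly and reveals it to the algorithm. This yields a bound for each frequency vector and for the realized join size.

Lemma 6(1) is the usual level-one inequality. Barnes, Han and Özgür [20] use such bounds for the Fisher information of short messages. Revealing tied positions to isolate independent randomness resembles the correlation shift of Hadar, Liu, Polyanskiy and Shayevitz [21].

## 7 CONCLUSION

On randomly interleaved streams of known length, RotaSketch gives an unbiased join size estimate with variance $\tilde O(A_k+B_k)$. When every key occurs at least twice, the term $A_k$ is necessary for all one-pass algorithms, up to polylogarithmic factors in memory and error. This determines the attainable accuracy for long streams of any skew, and for Zipf data with $\alpha\le1/2$ or $\alpha\ge0.79$.

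We have not proved that $B_k$ is necessary. Where it dominates, Corollary 10 bounds the remaining gap in root mean squared error by $\tilde O((S/k)^{1/8})$. Closing this gap appears to require a lower bound for measuring many hidden frequent keys at once.
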